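# Learning-to-Communicate with Many Agents: Quasi-Polynomial Complexity in the Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning-to-communicate (LTC), a team in a partially observable environment optimizes what it shares together with how it acts. Liu, You and Zhang gave planning and learning algorithms for quasi-classical LTC problems. Their complexity is quasi-polynomial in the sizes of the *joint* observation and action spaces, and hence exponential in the number $n$ of agents. We remove this exponential dependence for all of their single-controller and uncontrolled examples. The joint observation space is replaced by the individual alphabets and a rank parameter, which equals one when the sensors are independent given the state. Let $N$ be polynomial in $n$, these quantities, the horizon, the inverse accuracy, and the numbers of states, individual actions and admissible communication actions. For fixed delay and observability, we plan in time $N^{O(\log N)}$ and learn in time $N^{O(\log^2N)}$, without any optimization oracle. Only the joint observation needs to be informative, and messages may be quantized or event-triggered. We also show that the dependence on the rank and on the number of communication actions cannot be dropped.

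## I. Introduction

Learning-to-communicate is widely studied in multi-agent reinforcement learning as a way of coping with partial observability [3]. Liu, You and Zhang [1] recently formalized it in the common-information framework of [4]. For eight quasi-classical (QC) sharing protocols with a $\gamma$-observable joint emission, their main theorems [1, §IV-D, §IV-E] give time and sample bounds whose leading term is
$$(|\mathcal O||\mathcal A|)^{O(\gamma^{-4}\log(|\mathcal S|/\epsilon)+d)}.$$
Here $d$ is the sharing delay, and $\mathcal O$ and $\mathcal A$ are joint spaces.

With $n$ agents, $|\mathcal O|$ is $2^n$ even when each agent sees a single bit. The bound is therefore exponential in a basic setting for communication, where many weak sensors identify the state only when pooled. Such a model has a description of size polynomial in $n$. We show that it can be solved, and learned from scratch, in time quasi-polynomial in that size.

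**Contributions.** (i) We give a planning algorithm (Theorem IV.4) and a learning algorithm (Theorem IV.6) whose complexities do not involve the joint observation space. For illustration, take one controller, sensors that are independent given the state, constant $d$ and $\gamma$, and all other parameters polynomial in $n$.

| | Planning time | Learning time and episodes |
|---|---|---|
| Bounds of [1] | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |
| This paper | $n^{O(\log n)}$ | $n^{O(\log^2 n)}$ |

(ii) The theorems hold for every $\gamma$-observable emission, with correlations between sensors charged through a rank $K\le|\mathcal O|$. They allow arbitrary release times within the delay and messages that depend on the observed values. (iii) We give an exploration method for exponentially large observation spaces. It searches for trajectories that are much more likely under some policy than under the data collected so far, and it never identifies the hidden states. (iv) We prove hardness results for the parameters that remain in the bounds (§III).

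The improvement concerns the number of agents. For a constant number of agents, our learning exponent is larger than that of [1] by a logarithmic factor. We also treat the communication protocol, including its costs, as known to the learner.

### I-A Related Work

**Observable POMDPs and information sharing.** Observability was introduced in [22]. Golowich, Moitra and Rohatgi used it for quasi-polynomial planning [5] and learning [6], and Dobson, Jog and Shiu weakened it for planning [7]. Liu and Zhang [2] carried the finite-window method to agents that share information, and [1] builds on their work. These algorithms enumerate windows of joint observations. Our Lemma C.1 is a variant of the belief contraction of [5].

**Dependence on the number of agents.** Exponential dependence on $n$ can be avoided when learning equilibria of fully observed games [9]. Independent learning has also been studied for partially observable potential games with decoupled dynamics [10]. Our target is the team optimum with a shared hidden state. Likelihood-based methods such as [8] are statistically efficient but rely on intractable optimization.

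**Tools.** Our planner is a random mesh in the sense of Rust [12] and Broadie and Glasserman [13]. The counting of known states follows [11] and the outer loop of [6]. We also need a density estimator for mixtures of product distributions, with a milder dependence on the number of components than in [14, 15]. The one we use combines warm starts across noise levels, due to Gatmiry, Kelner and Lee for Gaussian mixtures [16], with positive semidefinite density models [17], which are applied to Gaussian mixtures in [18]. We prove each tool in the form needed, and claim novelty only for the LTC results.

## II. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. A *box* in a product space is a product of nonempty subsets of its factors. Conditioning on a box of probability zero returns the uniform distribution on it. Running times count arithmetic operations on reals, with square roots and symmetric eigendecompositions as polynomial-time primitives.

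### II-A Learning-to-Communicate Formulation

**Decision-making components.** There are $n$ agents, a horizon $H$, and a set $\mathcal S$ of $S$ states, with $s_1\sim\mu_1$. At step $h$ the joint observation $o_h=(o_{1,h},\dots,o_{n,h})$ is drawn from $\mathbb O_h(\cdot\mid s_h)$. Agent $i$ sees the *entry* $o_{i,h}$, which takes at most $q$ values. After communicating, the agents take a joint action $a_h$ and earn $\mathcal R_h(s_h,a_h)\in[0,1]$. Then $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

**Communication components.** Information becomes common to all agents in two ways.

- *Baseline sharing* comes first in each step. Each entry $o_{i,t}$ is released at a fixed step in $[t,t+d]$, where $0\le d\le H$.
- *Additional sharing* is governed by a joint communication action $m_h$ from a list of at most $M$ options. An option $m$ specifies a map $\phi^m_{i,t}$ for each unreleased entry. The option and the values $\phi^m_{i,t}(o_{i,t})$ become common.

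The identity map sends an entry and a constant map withholds it. These are the choices analyzed in the examples of [1]. Other maps give quantizers and event triggers.

The cost of step $h$ lies in $[0,1]$. It is a known, efficiently computable function of $m_{h-d:h}$, of the common information about $o_{h-d:h}$, and of the controls of the previous $d$ steps, which are defined in §II-B.

**Strategies and solution concept.** As in [1], $m_h$ is a function of the common information. An agent's action is a function of the common information and her own entries. Deterministic strategies suffice. A strategy is *$\epsilon$-team-optimal* if its expected total reward minus cost is within $\epsilon\in(0,1)$ of the maximum. Our algorithms output strategies as programs, and the time bounds also cover the computation of each decision.

### II-B Information Structure

**Assumption II.1** (QC structure). At each step $h$ there is an ordered list of at most $c$ agents, the *controllers*. Their joint action $u_h$ is the *control*, and the other agents are *passive*.

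(a) $\mathbb T_h$ depends on $a_h$ only through $u_h$, and $\mathcal R_h(s,a)=\mathcal R_{0,h}(s,u)+\sum_{i\text{ passive}}\mathcal R_{i,h}(s,a_i)$.

(b) All entries that a controller has seen by step $h$ are released by step $h+1$. Passive actions never enter anyone's information. Earlier controls may or may not do so.

(c) Each controller can compute the entries of the preceding controllers in the list from her own information, by known maps.

Part (b) is the form that quasi-classicality takes under the assumptions of [1]. Parts (a) and (c) combine the turn-based and nested conditions used there for one-step tractability. Part (c) is vacuous for a single controller. Appendix A matches the assumption to the eight examples.

Let $A$ bound the number of controls at each step and the number of actions of each agent.

## III. Hardness and Structural Assumptions

We keep the observability condition of [1], which concerns only the joint emission.

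**Assumption III.1** ($\gamma$-observability). For some $\gamma\in(0,1]$, all $h$ and all $b,b'\in\Delta(\mathcal S)$, we have $\|\mathbb O_h^\top b-\mathbb O_h^\top b'\|_1\ge\gamma\|b-b'\|_1$.

**Definition III.2** (Sensor rank). The emission has *rank at most $K$* if every $\mathbb O_h(\cdot\mid s)$ is a mixture of at most $K$ product distributions over the agents. We index the components at a step by pairs $z\in\mathcal S\times[K]$ and denote them by $Q_z$.

Sensors that are independent given the state have $K=1$. Every emission has $K\le|\mathcal O|$, so the rank is a parameter and not a restriction. Some such parameter is needed.

**Lemma III.3** (Large rank is hard). For $K=2^{n-1}$ there is a family of problems with $H=M=\gamma=1$, $S=q=A=2$ and rank at most $K$, on which any learner using at most $K/2$ episodes has worst-case expected suboptimality at least $1/4$.

The list of communication actions may itself be exponential in $n$. If at most $b$ entries can be sent per step, then $M\le(nd+1)^b$. Without any such limit, even one step is hard. Say that a problem has *price $\alpha$* if any set of entries may be requested, at cost $\min\{1,\alpha k\}$ when $k$ entries are newly disclosed.

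**Lemma III.4** (Cheap unrestricted requests are hard). For problems with price $\alpha$ and $H=d=K=\gamma=1$, finding an $\alpha/2$-team-optimal strategy is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(1/\alpha)}\mathrm{poly}(n,S,q)$.

Finally, polynomial-time learning would resolve a well-known open problem [21].

**Lemma III.5** (LTC contains junta learning). Suppose problems with $H=K=M=\gamma=1$ and $q=A=2$ can be learned in time $\mathrm{poly}(n,S,1/\epsilon)$. Then $k$-juntas on $n$ bits can be learned under the uniform distribution in time $\mathrm{poly}(n,2^k,1/\epsilon)$.

The proofs are in Appendix B.

## IV. Solving Many-Agent QC LTC Problems Provably

Assumptions II.1 and III.1 hold from now on. Set
$$N:=2nHSKqAM/\epsilon,\qquad \kappa:=(c+1)(d+1),\qquad L_0:=d+\gamma^{-2}\log N .$$
We pass to a single decision maker, approximate her problem by a finite-window model, and solve the model on a random mesh. The proofs are in Appendix C.

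### IV-A An Equivalent Coordinator Problem

Fix a default joint action $a^\circ$ at each step. Let $a[u]$ be $a^\circ$ with the control changed to $u$. For a passive agent $i$, let $a[i,b]$ be $a^\circ$ with her action changed to $b$. These at most $(n+1)A$ joint actions are the *probes*. By additivity,
$$\mathcal R_h(s,a)=\mathcal R_h(s,a[u])+\sum_{i\text{ passive}}\big(\mathcal R_h(s,a[i,a_i])-\mathcal R_h(s,a^\circ)\big).\tag{1}$$

Consider a coordinator whose history at some point of step $h$ is $X$. For a probe $a$, let $\beta$ be a bit with conditional mean $\mathcal R_h(s_h,a)$, and let $p_X^a$ be the law of $(o_{1:h},\beta)$ given $X$. For a map $\pi_i$ from the values $v$ of agent $i$'s unreleased entries to her actions, put
$$V_i(X,\pi_i):=\sum_v\Big(p_X^{a[i,\pi_i(v)]}(v,\beta=1)-p_X^{a^\circ}(v,\beta=1)\Big).\tag{2}$$
In the problem $\mathcal D$, the coordinator does the following at step $h$.

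1. She sees the entries released at step $h$.
2. She chooses $m_h$, sees the messages, and pays the cost.
3. She collects $\sum_{i\text{ passive}}\max_{\pi_i}V_i(X,\pi_i)$.
4. For each controller in order, she sees that controller's entries and chooses her action.
5. She collects $p_X^{a[u_h]}(\beta=1)$.

**Proposition IV.1.** The LTC problem and $\mathcal D$ have the same optimal value. The agents can implement any deterministic policy for $\mathcal D$, together with any rule that selects the maps $\pi_i$ from the history in phase 3.

We split each act of seeing by the observation time $t\in[h-d,h]$. A step then consists of $O(\kappa)$ *stages*, and there are at most $T=O(\kappa H)$ stages in all. The coordinator's knowledge of $o_t$ is always a box $Y$. A *seeing stage* partitions $Y$ into boxes and reveals the one, $Y'$, that contains $o_t$.

### IV-B A Finite-Window Model

Fix $\eta\in(0,1)$ and $B\ge1$, and put
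$$L:=d+\lceil4\gamma^{-2}\log(8B^{1/4}/\eta)\rceil,\qquad J:=\lfloor(H-1)/L\rfloor .$$
*Block* $j\ge1$ consists of steps $(j-1)L+1,\dots,jL$. Its observations and controls are denoted by $x_j$. Block $0$ is empty and starts at step $1$.

For $j\in[J]$ fix a prior $\rho_j$ on the first state of block $j$, and let $\rho_0=\mu_1$. Let $G_j(x_j)$ be the probability of the observations in $x_j$ when one starts from $\rho_j$ and plays the controls in $x_j$.

**Experiments.** An *experiment* $e$ consists of a block $0\le j\le J$, a step $jL<h\le\min\{(j+2)L,H\}$, a fixed sequence of controls from the start of block $j$ to step $h-1$, and a probe for step $h$. It starts from $\rho_j$ and records all its observations and the bit $\beta$. Call the law of this record $F_e$. The set $\mathcal E$ of experiments has size $N^{O(L)}$.

**The model.** The *anchor* of step $h$ is $j=\max\{0,\lfloor(h-d-1)/L\rfloor\}$. Throughout step $h$ the coordinator knows $x_{1:j}$. A history $X$ and a probe $a$ determine an experiment $e$ with this $j$ and $h$. Let $D(X)$ be the product of the boxes in $X$ from the start of block $j$ onward.

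Given distributions $\hat F_e$, define $\hat p_X^a:=\hat F_e(\cdot\mid D(X))$. We compare $p_X^a$ and $\hat p_X^a$ on the variables $(o_{jL+1:h},\beta)$, and omit the superscript when $a=a^\circ$.

The model $\hat{\mathcal D}$ has the same stages as $\mathcal D$. Its rewards use $\hat p$ in place of $p$, and the reward of phase 3 is clipped to $[-1,1]$. A seeing stage produces $Y'$ with probability
$$k_X(Y'):=\min\{\hat p_X(Y'),\ B'\nu(Y'\mid Y)\},\tag{3}$$
and the process stops with the remaining probability. We use two choices of $(\hat F,B',\nu)$.

- **(P)** For planning, $\hat F_e=F_e$ and $B'=SK$. The kernel $\nu(\cdot\mid Y)$ is the average of $Q_z(\cdot\mid Y)$ over the $SK$ components at time $t$.
- **(L)** For learning, let $\Gamma:=|\mathcal E|M^{d+1}$ and $B':=B\Gamma SK/\eta$. We require
$$\Delta:=\sum_{e}\|\hat F_e-F_e\|_1\le \frac{\eta}{B\Gamma B'} .$$
The distribution $\nu$ is the average of the $o_t$-marginals of $\hat F_e$ over the experiments with the stage's $j$ and $h$.

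**Escape.** A *centralized policy* $\pi$ chooses $u_h$ as a function of $o_{1:h}$. Every coordinator policy induces one. With $P$ its law, define
$$\sigma_j:=\min\Big\{1,\frac{B\,G_j(x_j)}{P(x_j\mid x_{1:j-1})}\Big\},\qquad \lambda_j:=\sigma_1\cdots\sigma_j,\qquad \mathrm{esc}(\pi):=1-\mathbb E\lambda_J ,$$
where $\lambda_0=1$. The escape probability measures how often $\pi$ produces blocks that the priors explain poorly.

**Theorem IV.2.** Suppose (P) or (L) holds and $\mathrm{esc}(\pi)\le\zeta$ for every centralized policy. Take an $\eta$-optimal policy of $\hat{\mathcal D}$, and let the passive agents maximize (2) computed from $\hat p$. The resulting strategy is $N^{O(1)}(\eta+\zeta)$-team-optimal, with an absolute constant in the exponent.

### IV-C Solving the Model on a Random Mesh

The model still has exponentially many windows. The cap in (3) lets us replace them by a sample.

**Lemma IV.3.** Consider a process with $T$ stages and a fixed initial state. In state $W$ one chooses among at most $U$ decisions $u$ and earns $r(W,u)\in[-1,1]$. A seed $\omega$ is then drawn with sub-probability density $w(W,u,\omega)\le B'$ relative to a fixed law, where $B'\ge 1$. The triple $(W,u,\omega)$ determines the next state.

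Suppose each state is determined by the last $\ell\ge1$ pairs $(u,\omega)$, whatever the earlier state. Then a randomized algorithm returns a deterministic policy that is $\eta$-optimal with probability at least $1-\eta$. Constructing it and computing a decision take $(2B'UT/\eta)^{O(\ell)}$ seed draws and evaluations of the process.

To apply this to $\hat{\mathcal D}$, take as state the boxes and decisions since the start of the anchor block. The seed is the randomness used to draw from $\nu(\cdot\mid Y)$, and $w=k_X(Y')/\nu(Y'\mid Y)$. The box for $o_t$ depends only on seeds and decisions from step $t$ onward, so $\ell=O(\kappa L)$.

### IV-D Planning with Finite-Time Complexity

**Theorem IV.4.** Suppose the model is given, including a rank-$K$ representation of its emissions. With probability at least $1-\delta$, an $\epsilon$-team-optimal strategy can be computed in time
$$N^{O(\kappa L_0)}\,\mathrm{polylog}(2/\delta).$$

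For fixed $c$, $d$ and $\gamma$, the exponent is $O(\log N)$. This is the order of the ETH lower bound in [5, Theorem 6.4], which already holds for one agent.

### IV-E LTC with Finite-Time and Sample Complexities

As in [1], training is centralized. In each episode the learner chooses the actions and sees the joint observations and the team rewards. It knows the protocol and the parameters $S,K,\gamma$. It does not know $\mu_1,\mathbb T,\mathbb O,\mathcal R$, and it never sees the state.

Given the hidden components along a window, all recorded variables are independent. So $F_e$ is a mixture of at most $(SK)^{3L}$ product distributions, and the following tool applies.

**Lemma IV.5.** Let $\mu$ be a mixture of at most $k$ product distributions on $m\ge2$ coordinates, each taking at most $q\ge2$ values. For $\xi\in(0,1)$, one can compute a distribution $\hat\mu$ with $\mathbb E\|\hat\mu-\mu\|_1\le\xi$ using $(mq)^{O(\log(k/\xi)+\log^2(mq))}$ samples and time. The $\hat\mu$-probability of any box can be computed in the same time.

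For exploration we use a second model, $\hat{\mathcal X}$, which covers blocks $1,\dots,J$. Each $o_h$ is seen in a single stage with kernel (3), and the anchor of a step in block $j$ is $j-1$. At the end of block $j$ the process pays $1-\hat\sigma_j$ and continues with probability
$$\hat\sigma_j:=\min\{1,\ B\hat G_j(x_j)/\hat F_e(x_j\mid x_{j-1})\}.$$
Here $e$ is the experiment from block $j-1$ to step $jL$ with the controls played. The estimate $\hat G_j$ is the corresponding marginal of the experiment from block $j$ to step $jL+1$. Default actions are used from step $jL$ on, and $\hat\sigma_j=1$ if the denominator vanishes. The value of a policy in $\hat{\mathcal X}$ estimates its escape probability.

**Algorithm 1.** Set $B=HS(HS+1)/\eta$, and let the pool contain one arbitrary centralized policy. Repeat the following $HS+1$ times.

1. Let $\rho_j$ be the law of the first state of block $j$ under a uniformly chosen pool policy. Sample each $F_e$ by running such a policy up to block $j$ and then switching to the actions of $e$. Fit $\hat F_e$ by Lemma IV.5.
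2. Solve $\hat{\mathcal D}$ by Lemma IV.3, and keep the resulting strategy as a candidate.
3. Solve $\hat{\mathcal X}$ by Lemma IV.3, and add the resulting policy to the pool.

Finally, evaluate the candidates on fresh episodes and return the best.

**Theorem IV.6.** With probability at least $1-\delta$, an $\epsilon$-team-optimal strategy can be learned using
$$N^{O(L_0\log N)}\,\mathrm{polylog}(2/\delta)\ \text{ episodes}\qquad\text{and}\qquad N^{O(\kappa L_0^2)}\,\mathrm{polylog}(2/\delta)\ \text{ time}.$$

## V. Solving LTC with Unrestricted Requests

The results extend to exponentially long lists of communication actions when messages are not too cheap.

**Corollary V.1.** For problems with price $\alpha$, Theorems IV.4 and IV.6 hold with $M$ replaced by $(nd+1)^{\lfloor1/\alpha\rfloor}+1$.

The benchmark is still the optimum over all requests. For fixed $c,d,\gamma$, the complexity is thus quasi-polynomial in $n$ whenever $1/\alpha$ is polylogarithmic. Under ETH, Lemma III.4 rules out subexponential dependence on $1/\alpha$. The proof is in Appendix D.

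## VI. Concluding Remarks

We have shown that QC LTC problems with many agents can be planned and learned without enumerating joint observations. Two questions remain. Our learning exponent exceeds the planning exponent by a logarithmic factor, and we do not know whether this is necessary. Our bounds also depend on the number of joint controls, and it would be useful to find succinct dynamics with many simultaneous controllers for which this can be avoided.

# Appendices

## A. Examples of QC LTC Problems

The examples in [1, Appendix A], with the structural conditions imposed there, satisfy Assumption II.1 as follows.

| Examples of [1] | Delay | Controllers |
|---|---|---|
| 1, 5, 6 with turn-based dynamics | $1$ | the agent whose turn it is |
| 2, 7, 8 | $d$ | agent 1 |
| 4 | $d$ | none |
| 3, and 1, 5 with known nested observations | $1$ | all agents with at least two actions, from least to most informed |

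The gain in $n$ concerns the first three rows. In the last row, $A$ is the full number of joint actions and $c\le\log_2A$. Since $K\le|\mathcal O|$, our bounds are quasi-polynomial in the parameters of [1] in every row, for arbitrary $\gamma$-observable emissions.

The remaining case in [1] has fully factorized dynamics, emissions, rewards and costs. It separates into single-agent problems, and we do not treat it.

## B. Deferred Details of §III

**Proof of Lemma III.3.** Let $g$ be a uniformly random Boolean function on $n-1$ bits. The state is a uniform bit $s$, and $o$ is uniform on the $K$ strings with $o_1\oplus g(o_2,\dots,o_n)=s$. The two supports are disjoint, so $\gamma=1$. Take $d=0$, and reward one agent for guessing $s$. The optimal value is $1$.

An episode reveals at most one value of $g$. After $K/2$ episodes, at least half of its values are still independent fair bits. The expected error is therefore at least $1/4$. ∎

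**Proof of Lemma III.4.** Take a graph $(V,E)$ without isolated vertices. The state is a uniform pair of an edge and a bit. Agent $v\in V$ sees the state if $v$ lies on the edge, and a blank otherwise. One more agent sees nothing and earns $1$ for guessing the bit. Nothing is released during the only step. Then $K=\gamma=1$.

Set $\alpha=1/(4|E|)$. If the entries of $I\subseteq V$ are requested and $I$ misses $r$ edges, the best value is $1-\alpha(|I|+2r)$. Let $\tau$ be the vertex cover number. We always have $|I|+r\ge\tau$, and a minimum cover has value $1-\alpha\tau$. So every $\alpha/2$-optimal strategy requests a minimum vertex cover. That problem is NP-hard, and under ETH it has no $2^{o(|V|+|E|)}$-time algorithm [20]. ∎

**Proof of Lemma III.5.** Let $o$ be uniform on $\{0,1\}^n$, and let the state be its $k$ relevant bits. Then $S=2^k$ and $K=\gamma=1$. Take $d=0$, and reward one agent for guessing the value of the junta. One labeled example simulates one episode. An $\epsilon$-team-optimal strategy is a predictor with error at most $\epsilon$. ∎

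## C. Deferred Details of §IV

### C-A Proof of Proposition IV.1

Fix a deterministic team strategy. When $m_h$ or a controller's action is chosen, the information on which it is based is part of the coordinator's history. So the strategy induces a policy for $\mathcal D$ with the same states, controls and costs.

A passive agent's information is determined by the history $X$ of phase 3 and her unreleased entries. Given $X$, the expectation of her term in (1) is therefore at most $\max_{\pi_i}V_i(X,\pi_i)$. Hence the optimal value of $\mathcal D$ is at least that of the team.

Conversely, fix a deterministic policy for $\mathcal D$. By Assumption II.1(b), everything seen in phase 4 of step $h-1$ is common after phase 1 of step $h$. By induction, all agents can recompute the coordinator's history through phase 3, including the earlier controls. By (c), each controller can also compute the history at her own move. The passive agents apply the selected maps $\pi_i$. With maximizing maps, (1) shows that the two values agree. ∎

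### C-B Supporting Lemmas

We use two standard inequalities. For distributions $F,\hat F$ and a family of disjoint events $D$,
$$\sum_D F(D)\,\|F(\cdot\mid D)-\hat F(\cdot\mid D)\|_1\le2\|F-\hat F\|_1.\tag{4}$$
Next, take two $T$-stage processes with rewards $r,\hat r\in[-1,1]$ and sub-probability kernels $p,k$. By telescoping, the values of a fixed policy differ by at most
$$\sum_{\text{stages}}\mathbb E\big[|r-\hat r|+T\|p-k\|_1\big],\tag{5}$$
where the expectation is under the first process.

**Lemma C.1.** Run $L$ steps with controls that are deterministic functions of the observations. For a prior $b$, let $P_b(x)$ be the probability of the record $x$, and let $b_x$ be the posterior of the next state. For any priors $b,\rho$,
$$\sum_x\min\{P_b(x),BP_\rho(x)\}\,\|b_x-\rho_x\|_1\le8B^{1/4}e^{-\gamma^2L/4}\le\eta .$$

*Proof.* For $v\in\mathbb R^{\mathcal S}$ let $\Phi(v)=(\|v^+\|_1\|v^-\|_1)^{1/2}$. A stochastic transition increases neither factor.

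If $v^+$ and $v^-$ are nonzero, their normalizations have disjoint supports. Their observation laws then have total variation distance at least $\gamma$, and hence Bhattacharyya coefficient at most $\sqrt{1-\gamma^2}$. Thus
$$\sum_o\Phi\big(\mathrm{diag}(\mathbb O_h(o\mid\cdot))\,v\big)\le\sqrt{1-\gamma^2}\,\Phi(v).$$
Iterating from $v=b-\theta\rho$ gives, for every $\theta>0$,
$$\sum_x\Phi\big(P_b(x)b_x-\theta P_\rho(x)\rho_x\big)\le\sqrt\theta\,e^{-\gamma^2L/2}.\tag{6}$$
Integrate against the decreasing function $g(\theta)=\theta^{-1}\min\{1,B/\theta\}$. The right side becomes $4\sqrt B\,e^{-\gamma^2L/2}$.

Fix $x$ with both probabilities positive. Put $\theta_x=P_b(x)/P_\rho(x)$ and $t_x=\frac12\|b_x-\rho_x\|_1$. For $\theta\in[(1-t_x/2)\theta_x,\theta_x]$, both the positive and the negative part of the vector in (6) have mass at least $P_b(x)t_x/2$. So $x$ contributes at least
$$\frac{P_b(x)t_x}{2}\cdot\frac{\theta_xt_x}{2}\,g(\theta_x)=\frac{t_x^2}{4}\min\{P_b(x),BP_\rho(x)\}$$
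to the integral. The minima sum to at most one, so Cauchy–Schwarz finishes the proof. ∎

**Lemma C.2.** Suppose (P) or (L) holds. Fix a deterministic policy, a probe $a$, and a stage of $\hat{\mathcal D}$ or $\hat{\mathcal X}$ with anchor $j$. With expectations under the true system,
$$\mathbb E\big[\lambda_j\|p_X^a-\hat p_X^a\|_1\big]\le4\eta .$$
At a seeing stage, the laws of $Y'$ also satisfy $\mathbb E[\lambda_j\|p_X-k_X\|_1]\le7\eta$.

*Proof.* **Part I: a hybrid measure.** Define $\tilde P$ as follows. Give $x_{1:j}$ the mass $\lambda_jP(x_{1:j})$. Draw $s_{jL+1}$ from the posterior computed from $\rho_j$ and $x_j$, and then let the system and the policy run. For $j=0$ take $\tilde P=P$. For $j\ge1$,
$$\lambda_jP(x_{1:j})\le P(x_{1:j-1})\min\{P(x_j\mid x_{1:j-1}),\,BG_j(x_j)\}.\tag{7}$$
By Lemma C.1, $\lambda_jP$ and $\tilde P$ are within $\eta$ in $\ell_1$, jointly on $x_{1:j}$ and all variables after block $j$.

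Let $\tilde p_X^a$ be the conditional law given $X$ under $\tilde P$. The weight $\lambda_j$ is a function of $X$. So for any sub-probability kernel $k'$, the triangle inequality gives
$$\mathbb E\big[\lambda_j\|p_X^a-k'_X\|_1\big]\le2\eta+\tilde{\mathbb E}\|\tilde p_X^a-k'_X\|_1.\tag{8}$$
The same holds for the marginals on $Y'$.

Given $x_{1:j-1}$, the history $X$ occurs exactly when the observations lie in $D(X)$. On that event the controls are those of its experiment $e$. By (7), every event $\mathcal Z$ concerning the hidden or observed variables of steps $jL+1,\dots,h$ satisfies
$$\tilde P(X\cap\mathcal Z)=\chi(X)\,F_e(D(X)\cap\mathcal Z),\qquad\text{where }\chi(X)\le B\,P(x_{1:j-1}).\tag{9}$$
In particular, $\tilde p_X^a=F_e(\cdot\mid D(X))$.

**Part II: estimation error.** Distinct histories at this stage with the same $x_{1:j-1}$ and the same $e$ have disjoint sets $D(X)$. Thus (4) and (9) give
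$$\tilde{\mathbb E}\|\tilde p^a_X-\hat p^a_X\|_1\le2B\Delta\le2\eta,$$
where $\Delta=0$ under (P). With (8), this proves the first claim.

**Part III: the cap.** In an experiment, $o_t$ is independent of the other observations given its component $z_t$. Hence
$$\tilde p_X(Y')=\sum_z\tilde P(z_t=z\mid X)\,Q_z(Y'\mid Y).\tag{10}$$
Under (P) this is at most $B'\nu(Y'\mid Y)$. So $k_X=\tilde p_X$, and (8) finishes the proof.

Under (L), let $\nu^\circ$ be the average of the true laws of $(z_t,o_t)$ over the experiments used to define $\nu$. Then $\nu^\circ(Y'\mid Y)$ has the form (10) with weights $\nu^\circ(z\mid Y)$. Therefore
$$\|k_X-\tilde p_X\|_1\le\|\hat p_X-\tilde p_X\|_1+B'\|\nu(\cdot\mid Y)-\nu^\circ(\cdot\mid Y)\|_1+\tilde P\big(\nu^\circ(z_t\mid Y)<1/B'\,\big|\,X\big).$$

The box $Y$ is the cell containing $o_t$ in one of at most $M^{d+1}$ partitions, indexed by $m_{t:h}$. Fix one such partition and draw $(z_t,o_t)$ from $\nu^\circ$. By (4), the second term has mean at most $2B'\Delta$. The event in the third term has probability at most $SK/B'$.

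By (9), the law of $(z_t,o_t)$ under $\tilde P$ is at most $B|\mathcal E|\nu^\circ$. Summing over the partitions gives
$$\tilde{\mathbb E}\|k_X-\tilde p_X\|_1\le2\eta+B\Gamma\,(2B'\Delta+SK/B')\le5\eta .$$
Now apply (8). ∎

### C-C Proof of Theorem IV.2

Fix a coordinator policy. We have $\mathbb E(1-\lambda_j)\le\zeta$, and all distances in Lemma C.2 are at most $2$. So both bounds of that lemma hold without the weight $\lambda_j$, with right side $7\eta+2\zeta$.

Replacing $p$ by $\hat p$ changes (2) by at most $2\sum_a\|p^a_X-\hat p^a_X\|_1$, for every $\pi_i$. Consider the true reward of phase 3 under the optimal maps, and under the maps that maximize the estimate. Each is within $2n\sum_a\|p^a_X-\hat p^a_X\|_1$ of the estimated reward. Both lie in $[-1,1]$ by (1), so clipping preserves this bound. The same bound holds in phase 5, and the costs are exact.

There are at most $(n+1)A$ probes and $T\le N^{O(1)}$ stages. By (5), the value of the policy in $\hat{\mathcal D}$ is within $N^{O(1)}(\eta+\zeta)$ of its value in $\mathcal D$, and also of the value of the implemented strategy. This holds for every policy, so Proposition IV.1 gives the theorem. ∎

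### C-D Proof of Lemma IV.3

We may assume $\ell\le T$. Put $Z=2B'UT/\eta$ and $\theta=\eta/(12T^2)$. At each stage draw $R=\lceil Z^{C}\rceil$ independent seeds $\omega_1,\dots,\omega_R$, where $C$ is a large constant. Define recursively
$$\hat Q(W,u)=r(W,u)+\frac1R\sum_{l=1}^Rw(W,u,\omega_l)\max_{u'}\hat Q(W_l,u'),$$
where $W_l$ is the next state and the terminal values are zero. Started at any state, the recursion meets at most $(RU)^\ell$ states per stage. The policy is greedy for $\hat Q$, which gives the stated cost.

Let $V^*,Q^*$ be the optimal value functions. Call $(W,u)$ *bad* if the empirical mean of $wV^*$ differs from its expectation by more than $\theta$, or if the empirical mean of $w$ exceeds $1+1/T$. If $W$ is independent of the seeds of its own stage, Hoeffding's inequality bounds the probability of this by
$$p_0=3\exp\big(-R\theta^2/(2B'^2T^2)\big).$$

Call $W$ *unreliable* if its recursion meets a bad pair. For fixed $W$, each state in the recursion is built from seeds of earlier stages. So $W$ is unreliable with probability at most $T(RU)^{\ell+1}p_0$. At a reliable state, backward induction gives
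$$|\hat Q-Q^*|\le T\theta(1+1/T)^T\le3T\theta .$$

The states visited by the greedy policy depend on the sampled seeds. However, under any policy the last $\ell$ pairs $(u,\omega)$ have density at most $B'^{\,\ell}$, relative to counting measure on the decisions and the fixed law of the seeds. The expected number of unreliable states visited is therefore at most
$$T^2(B'U)^\ell(RU)^{\ell+1}p_0\le\eta^2/(4T)$$
for large $C$. By Markov's inequality, with probability at least $1-\eta$ over the mesh, the conditional expectation is at most $\eta/(4T)$.

The total loss is the expected sum of the gaps $V^*(W)-Q^*(W,u)$. A gap is at most $6T\theta$ at a reliable state and at most $2T$ elsewhere. The loss is thus at most $6T^2\theta+\eta/2=\eta$. ∎

### C-E Proof of Theorem IV.4

Take every $\rho_j$, $j\ge1$, uniform and $B=S$. Then $P(x_j\mid x_{1:j-1})\le BG_j(x_j)$, so every escape probability is zero. Use (P) with $\eta=N^{-C}$ for a large constant $C$. Then $L=O(L_0)$ and $B'\le N$.

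Box probabilities under $F_e$ are computed in polynomial time by the forward recursion over hidden components. Each sum (2) has at most $q^d$ terms. Lemma IV.3 and Theorem IV.2 give an $\epsilon/2$-team-optimal strategy with probability at least $1/2$, in time $N^{O(\kappa L_0)}$.

Repeat this $\lceil\log_2(2/\delta)\rceil$ times. By simulation, estimate all candidates to within $\epsilon/4$ with total failure probability $\delta/2$, and keep the best. ∎

### C-F Proof of Lemma IV.5

Notation in this subsection is local. Write $\mu=\sum_sw_sP_s$. For a large constant $C$, put
$$\Lambda=C\big(\log(k/\xi)+\log^2(mq)\big),\qquad\theta=e^{-\Lambda}.$$
Let $\mathsf H^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. It is convex, it is bounded by $\|p-p'\|_1$ and by $\mathrm{KL}(p\|p')$, and $\|p-p'\|_1\le2\mathsf H(p,p')$.

For product distributions and a set $I$ of coordinates, put $\mathrm{dist}_I(P,Q)=\sum_{i\in I}\mathsf H^2(P_i,Q_i)$. Its square root satisfies the triangle inequality. The Bhattacharyya coefficient of the marginals on $I$ is at most $e^{-\mathrm{dist}_I/2}$.

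**Part I: fitting from a crude list.** Suppose we have a list of at most $\lceil1/\theta\rceil^2$ product distributions on $I$. Let $\omega$ be the total weight of the components at distance more than $144\Lambda$ from every member. We construct $f$ with
$$\mathbb E\,\mathsf H^2(\mu_I,f)=O\big((\omega+\theta)\Lambda\log(mq)\big).\tag{11}$$

For a member $Q$, complete each $\sqrt{Q_i}$ to an orthonormal basis and form the tensor basis. The *degree* of a basis vector is its number of factors other than $\sqrt{Q_i}$. The squared coefficients of $\sqrt P$ form a product distribution on this basis. Under it, the degree is a sum of independent bits with means
$$1-\langle\sqrt{P_i},\sqrt{Q_i}\rangle^2\le\mathsf H^2(P_i,Q_i).$$
If $\mathrm{dist}_I(P,Q)\le144\Lambda$, the mass above degree $\ell$ is at most $2^{-\ell}e^{144\Lambda}$. This is at most $\theta^2/4$ for some $\ell=O(\Lambda)$. The normalized projection $v$ of $\sqrt P$ onto degrees at most $\ell$ then satisfies
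$$\|v^2-P\|_1\le\|v-\sqrt P\|_2\,\|v+\sqrt P\|_2\le\theta .$$

Let $\psi_Q(x)$ list the values at $x$ of the basis vectors of degree at most $\ell$. Let $\Psi(x)$ be block diagonal with blocks $\psi_Q(x)\psi_Q(x)^\top$. Its dimension is $D=(mq)^{O(\Lambda)}$. Consider the convex set of block diagonal matrices $\Sigma\succeq(\theta/D)\mathrm{Id}$ of trace one.

By orthonormality, each $f_\Sigma(x)=\langle\Sigma,\Psi(x)\rangle$ is a probability distribution. It is a linear combination of at most $D^2$ product functions, so its box probabilities can be computed in the stated time.

Mix the rank-one matrices of the vectors $v$ with weights $w_s$, using any basis vector for the missed components. Then mix in $\mathrm{Id}/D$ with weight $\theta$. This gives a feasible $\Sigma^*$ with $\|f_{\Sigma^*}-\mu_I\|_1\le2\omega+3\theta$.

Use the loss $\log(\operatorname{tr}\Psi(x)/f_\Sigma(x))$, set to zero when $\Psi(x)=0$. It is convex in $\Sigma$, lies in $[0,\log(D/\theta)]$, and has gradient norm at most $D/\theta$. On a convex set of diameter at most $2$, averaged projected stochastic gradient descent with $R$ samples and gradient bound $G$ has expected excess risk $O(G/\sqrt R)$ [19]. So $\mathrm{poly}(D/\theta)$ samples and operations give $\Sigma$ with expected excess risk at most $\theta$ under $\mu_I$.

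Under $f_{\Sigma^*}$, the difference between the risks of $\Sigma$ and $\Sigma^*$ equals $\mathrm{KL}(f_{\Sigma^*}\|f_\Sigma)$. Changing the measure gives
$$\mathbb E\,\mathrm{KL}(f_{\Sigma^*}\|f_\Sigma)\le\theta+(2\omega+3\theta)\log(D/\theta).$$
The triangle inequality for $\mathsf H$ now proves (11).

**Part II: random sets of coordinates.** Let $r=\lceil\log_2m\rceil$. Independently place each coordinate in at most one of $I_1,\dots,I_r$, choosing $I_t$ with probability $2^{t-1-r}$. Let $I_0=\emptyset$, and let $I_{r+1}$ be the complement of $I_r$. Consecutive sets are disjoint.

For two components, $X_t=\mathrm{dist}_{I_t}(P_s,P_{s'})$ is a sum of independent variables in $[0,2]$. By the Chernoff bound, with probability at least $1-2\theta$,
$$\tfrac12\mathbb EX_t-2\Lambda\le X_t\le2\mathbb EX_t+2\Lambda .$$
Also $\mathbb EX_1\le2$, and $\mathbb EX_{t+1}\le2\mathbb EX_t$ for $t\ge1$. Hence, except with probability $2k^2(r+1)\theta$, all pairs satisfy
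$$X_{t+1}\le8X_t+18\Lambda\qquad(0\le t\le r).\tag{12}$$
We condition on this event.

**Part III: passing a list from $I_t$ to $I_{t+1}$.** Let $\omega_t$ be the expected weight of the components at distance more than $72\Lambda$ from the list on $I_t$. The trivial list on $I_0$ has $\omega_0=0$.

For each $i\in I_{t+1}$, extend the list on $I_t$ by a uniform factor and apply Part I on $I_t\cup\{i\}$. For a value $x$ on $I_t$, let $\hat\pi(x)$ be the product of the fitted conditional laws of these coordinates. Let $\pi(x)$ be the product of the true conditional laws. The new list consists of $\hat\pi(x)$ for $\lceil1/\theta\rceil$ fresh samples $x$.

Draw $(s,x)$ from the mixture, and draw $s'$ from the posterior given $x$. The probability of a given pair $(s,s')$ is
$$\sum_x\frac{w_sP_s(x)\,w_{s'}P_{s'}(x)}{\mu(x)}\le\sum_x\sqrt{P_s(x)P_{s'}(x)}\le e^{-X_t/2}.$$
So pairs with $X_t>2\Lambda$ have total probability at most $k^2\theta$. By (12), the other pairs have $X_{t+1}\le34\Lambda$. Convexity gives
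$$\mathrm{dist}_{I_{t+1}}(P_s,\pi(x))\le34\Lambda+Z,\qquad\text{where } Z\ge0\text{ and }\mathbb EZ\le2mk^2\theta .$$

The mean of $\mathsf H^2$ between conditional laws is at most four times $\mathsf H^2$ between the joint laws. By (11), $Z'=\mathrm{dist}_{I_{t+1}}(\pi(x),\hat\pi(x))$ therefore has mean $O(m(\omega_t+\theta)\Lambda\log(mq))$. Whenever $Z,Z'\le1$, the distance from $P_s$ to $\hat\pi(x)$ is at most $72\Lambda$.

Apply this to the first fresh sample from each component. The components with no fresh sample have expected weight at most $k\theta$. Markov's inequality gives
$$\omega_{t+1}\le\mathbb EZ+\mathbb EZ'+k\theta\le O(m\Lambda\log(mq))\,(\omega_t+k^2\theta).$$

**Part IV: conclusion.** Form all products of a member of the list on $I_r$ and a member of the list on $I_{r+1}$. At radius $144\Lambda$, they miss expected weight at most $\omega_r+\omega_{r+1}$. Apply Part I on all coordinates. Including the event that (12) fails,
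$$\mathbb E\,\mathsf H^2(\mu,\hat\mu)\le\big(O(m\Lambda\log(mq))\big)^{r+2}k^2e^{-\Lambda}.$$
The logarithm of the first factor is $O(\log^2(mq)+\log^2\Lambda)$, which is at most $\Lambda/2$ for large $C$. The bound is then at most $\xi^2/4$, so $\mathbb E\|\hat\mu-\mu\|_1\le\xi$. ∎

### C-G Proof of Theorem IV.6

Take $\eta=N^{-C}$ for a large constant $C$. Then $B\le N^{O(1)}$, $L=O(L_0)$, and $\Gamma,B'\le N^{O(L_0)}$. Run Lemma IV.5 with
$$\xi=\frac{\eta}{10(HS+1)|\mathcal E|\,B\Gamma B'} .$$
By Markov's inequality and a union bound, with probability at least $1/2$ condition (L) holds in every round and every call to Lemma IV.3 succeeds. We work on this event, and take $T$ large enough to bound the number of stages of $\hat{\mathcal X}$ as well.

**Part I: $\hat{\mathcal X}$ estimates the escape probability.** Fix a round and a centralized policy $\pi$. Consider the true system, modified to pay $1-\sigma_j$ after block $j$ and to continue with probability $\sigma_j$. Its value is $\mathrm{esc}(\pi)$, and it enters block $j$ with weight $\lambda_{j-1}$. Lemma C.2 bounds the error of each seeing stage by $7\eta$.

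For the end of block $j$, abbreviate $P_j=P(x_j\mid x_{1:j-1})$ and $\hat P_j=\hat F_e(x_j\mid x_{j-1})$. We have $P_j\sigma_j=\min\{P_j,BG_j\}$ and $\hat P_j\hat\sigma_j=\min\{\hat P_j,B\hat G_j\}$. Hence
$$P_j|\sigma_j-\hat\sigma_j|\le2|P_j-\hat P_j|+B|G_j-\hat G_j| .$$
Sum over the records consistent with $\pi$, with weights $\lambda_{j-1}P(x_{1:j-1})$. There are three errors to bound.

- Replacing $P_j$ by $F_e(x_j\mid x_{j-1})$ costs at most $\eta$, by the hybrid measure of Lemma C.2 with anchor $j-1$.
- Replacing that by $\hat P_j$ costs at most $2B\Delta$, by (7) and (4), summed over the control sequences.
- The term involving $G_j$ contributes at most $B\Delta$.

Thus $\mathbb E[\lambda_{j-1}|\sigma_j-\hat\sigma_j|]\le2\eta+5B\Delta\le7\eta$. By (5), the value of every $\pi$ in $\hat{\mathcal X}$ is within $O(T^2\eta)$ of $\mathrm{esc}(\pi)$. So the policy $\pi^+$ added to the pool satisfies
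$$\max_\pi\mathrm{esc}(\pi)\le\mathrm{esc}(\pi^+)+O(T^2\eta).\tag{13}$$

**Part II: some round has small escape probability.** Call $(j,s)\in[J]\times\mathcal S$ *known* if some pool policy starts block $j$ in state $s$ with probability at least $\eta/(HS)$. The pool used in a round has at most $HS+1$ members. So a known pair has $\rho_j(s)\ge1/B$.

Both $P(\cdot\mid x_{1:j-1})$ and $G_j$ are mixtures, over the first state of block $j$, of the same conditional laws. In $P(\cdot\mid x_{1:j-1})-BG_j$, known states have nonpositive coefficients. Hence $\mathbb E(1-\sigma_j)$ is at most the probability that block $j$ starts in an unknown state.

Since $1-\lambda_J\le\sum_j(1-\sigma_j)$, a policy with $\mathrm{esc}(\pi^+)>\eta$ reaches some unknown pair with probability more than $\eta/(HS)$. That pair is known from then on. This can happen at most $HS$ times, so some round has $\mathrm{esc}(\pi^+)\le\eta$.

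In that round, (13) allows $\zeta=O(T^2\eta)$ in Theorem IV.2. Its candidate is therefore $\epsilon/2$-team-optimal when $C$ is large.

**Part III: complexity and confidence.** Each $F_e$ has at most $nH+1$ coordinates and $(SK)^{3L}$ components, and $\xi=N^{-O(L_0)}$. One fit therefore takes $N^{O(L_0\log N)}$ episodes and time. There are $N^{O(L_0)}$ fits.

Evaluating either model requires only box probabilities. The same is true of sampling from $\nu(\cdot\mid Y)$ one coordinate at a time. Lemma IV.3, with $B'=N^{O(L_0)}$ and $\ell=O(\kappa L_0)$, uses $N^{O(\kappa L_0^2)}$ such operations per decision. Since $\log N\le L_0$, the total time is $N^{O(\kappa L_0^2)}$, including the time spent running pool policies.

Finally, run $\lceil\log_2(2/\delta)\rceil$ independent copies of the algorithm. Estimate all candidates to within $\epsilon/4$ on fresh episodes, with total failure probability $\delta/2$. The best candidate is $\epsilon$-team-optimal with probability at least $1-\delta$. ∎

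## D. Deferred Details of §V

**Proof of Corollary V.1.** At most $nd$ entries are unreleased at any step. Keep only the requests for at most $1/\alpha$ entries and the request for all entries. This list has the stated size. It remains to show that it achieves the same optimal value.

Given any strategy $g$, define $g'$ by simulating $g$. Whenever $g$ would newly disclose a set $I$ with $|I|\le1/\alpha$, let $g'$ request $I$. Otherwise let $g'$ request everything.

By induction, the common information under $g'$ determines that under $g$. So the simulation is feasible, and every agent can take the action she would take under $g$. In the first case $g'$ pays at most $\alpha|I|$, which is what $g$ pays. In the second case it pays at most $1$, which is again what $g$ pays. Hence $g'$ is at least as good as $g$. ∎
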